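# Fast and Slow Mixing of Two-Dimensional Spin Systems Whose Phases Have Exponentially Decaying Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider translation-invariant, finite-range spin systems on $\mathbb{Z}^2$ with finitely many spins. Hard constraints are allowed if one spin is always permitted, as in the hard-core model. No monotonicity or other symmetry is assumed. We say that a Gibbs measure has exponential decay if covariances between arbitrary finite sets decay exponentially in their distance, with a prefactor polynomial in their sizes.

We prove that Glauber dynamics mixes in optimal time on all rectangles, under all boundary conditions, if and only if there is just one translation-invariant Gibbs measure and it has exponential decay. We also prove that if two distinct periodic Gibbs measures have exponential decay, then every local chain is exponentially slow on tori whose side is a multiple of the period. Thus, when all phases of some period have exponential decay, their number decides between mixing time $O(n^2\log n)$ and $e^{\Omega(n)}$ on these tori.

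## 1 Introduction

The simplest way to sample from a lattice model is Glauber dynamics, which repeatedly picks a site and redraws its spin from the conditional distribution. A standard example is the hard-core model, where an independent set $I$ has weight $\lambda^{|I|}$. On the triangular lattice the chain is fast for small $\lambda$. For large $\lambda$ the particles settle on one of three sublattices, and the chain needs exponential time to change sublattice.

The usual explanation refers to the infinite lattice. Away from critical points, a system with one equilibrium phase should mix quickly, and a system with several should mix slowly. The known proofs, however, use much more than a description of the phases.

Rapid mixing is derived from *strong spatial mixing*, which bounds the influence of the worst boundary condition [5, 8, 11, 16]. Martinelli, Olivieri and Schonmann [12] showed that in two dimensions *weak mixing* suffices (see also [14]), but this is again a worst-case hypothesis. Decay of correlations in a phase only describes the boundary conditions that are typical for that phase. The worst boundary condition on an $n\times n$ square may have probability $e^{-Cn}$, with $C$ far larger than the rate of decay.

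Slow mixing is usually derived from a Peierls argument, which maps configurations containing a long contour to much heavier ones [2, 17]. The map is designed for the model at hand, and it generally works only for extreme values of the parameters.

### 1.1 Systems without monotonicity or contour maps

Greenberg and Randall [9] studied two models for which the usual maps fail: independent sets on the triangular lattice, and even orientations of $\mathbb{Z}^2$ with weight $\gamma$ for each source or sink. Using fat contours, they proved slow mixing for large $\lambda$ and large $\gamma$. They asked how far slow mixing extends, and conjectured a single threshold between the fast and slow regimes. Behind these questions lies a general one: can the behavior of the chain change at a parameter where nothing happens to the phases?

For monotone systems, one can often reduce the worst boundary condition to two extreme ones [11]. The closest general result that we know is due to Alexander [1]. He derived weak mixing in the plane from uniqueness, exponential decay of a suitable *connectivity*, and an additional coupling property, and applied this to the random-cluster and Potts models. More recently, Yin and Khemani [18] obtained fast mixing for non-monotone systems from a strong form of decay of correlations that relaxes strong spatial mixing. Our aim is to control every boundary condition, and also to produce bottlenecks, using only covariance bounds in the phases.

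### 1.2 Our results

Throughout, a *spin system* is a translation-invariant, finite-range system on $\mathbb{Z}^2$ with finitely many spins, one of which is *safe*, meaning that it may be placed anywhere. This includes all such systems without hard constraints. Section 2 gives the formal definitions.

**Definition 1.** A measure $\mu$ has *exponential decay* if there are $C_0,a,m>0$ such that
$$|\mathrm{Cov}_\mu(f,g)|\le C_0(|A||B|)^a e^{-m\,\mathrm{dist}(A,B)}$$
for all finite $A,B\subset\mathbb{Z}^2$ and all functions $f$ of the spins in $A$ and $g$ of the spins in $B$ with $|f|,|g|\le 1$.

This is a property of the single measure $\mu$. It asks for more than decay of the two-point function, since $B$ may surround $A$.

**Theorem 1.** *For a spin system on $\mathbb{Z}^2$ with a safe spin, the following are equivalent.*

*(a) There is exactly one translation-invariant Gibbs measure, and it has exponential decay.*

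*(b) Strong spatial mixing holds on rectangles.*

*(c) There is $C$ such that Glauber dynamics on every rectangle $R$, with every boundary condition, has mixing time $\tau(\varepsilon)\le C|R|\log(|R|/\varepsilon)$ for all $\varepsilon\le 1/2$.*

*When they hold, there is no other Gibbs measure, and the mixing time on the $n\times n$ torus is $O(n^2\log n)$. They also persist under sufficiently small changes of the positive weights.*

**Theorem 2.** *Suppose that a spin system on $\mathbb{Z}^2$ with a safe spin has two distinct $(p\mathbb{Z})^2$-invariant Gibbs measures with exponential decay. Then there is $c>0$ such that the following holds for all large $n$ divisible by $p$. Every Markov chain that preserves the Gibbs distribution on the $n\times n$ torus and changes at most $cn^2$ spins per step has $\tau(1/4)\ge e^{cn}$.*

**Corollary 1.** *For such a system, suppose that every ergodic $(p\mathbb{Z})^2$-invariant Gibbs measure has exponential decay. Consider Glauber dynamics on $n\times n$ tori with $p\mid n$. If the Gibbs measure is unique, the mixing time is $O(n^2\log n)$. Otherwise it is $e^{\Omega(n)}$.*

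Indeed, if there is only one such ergodic measure, then (a) holds by ergodic decomposition. If there are two, Theorem 2 applies.

Neither half of (a) can be dropped, as the Ising model shows at and below its critical temperature. The dimension also matters, since in three dimensions a boundary can order while the bulk does not [15].

The proofs rest on three ideas. First, changing $k$ boundary spins changes probabilities by a factor of at most $e^{Ck}$. A boundary condition within Hamming distance $o(n)$ of a typical one is therefore harmless at distance of order $n$. Uniqueness provides a contour on which this is so.

Second, we apply this estimate repeatedly, to squares and then to diamonds. We eventually couple two configurations so that they differ at only $(\log H)^{0.6}$ sites of a line across a corridor of width $H$. So few disagreements can be removed by chance.

Third, for slow mixing we replace the Peierls map by a comparison of two exponents. Spoiling a fraction $\varepsilon$ of a phase costs $e^{-c\sqrt{\varepsilon}\,n}$, while repairing a suitable contour costs only $e^{C\varepsilon n}$.

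Section 2 collects definitions and standard tools. Section 3 contains the estimates shared by the two theorems, which are proved in Sections 4 and 5. Section 6 lists open problems.

## 2 Preliminaries

Distances are measured in the maximum norm, and $\Lambda_n$ is an $n\times n$ square. A spin system is given by spins $\{0,\dots,q-1\}$, a range $r\ge1$, and a weight $\omega\ge0$ on the patterns in the window $\{0,\dots,r\}^2$. A configuration is *feasible* if every translate of the window has positive weight. The spin $0$ is *safe*: the zero pattern has positive weight, and replacing a spin by $0$ keeps a positive weight positive. All configurations and boundary conditions below are feasible.

Both models of [9] have this form with $r=1$. For independent sets, draw the triangular lattice as $\mathbb{Z}^2$ with one diagonal in each face. For even orientations, put a binary spin on each face, and reverse an edge of a reference orientation when the spins on its two sides differ.

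For finite $D$, let $\partial D$ be the set of sites outside $D$ within distance $r$ of it. The measure $\pi_D^\xi$ agrees with $\xi$ off $D$ and is proportional to the product of the weights of the windows meeting $D$. Its restriction to $D$ depends on $\xi$ only through $\partial D$.

A measure is *Gibbs in $D$* if its conditional law given the spins $\xi$ off $D$ is $\pi_D^\xi$. It is then Gibbs in every subset of $D$. A *Gibbs measure* is Gibbs in all finite sets. On a torus, the Gibbs distribution is proportional to the product of all the window weights.

We write $\|\nu-\nu'\|_A$ for the total variation distance between the marginals on $A$. We write $W_A(\nu,\nu')$ for the least expected number of disagreements in $A$ over all couplings. The letters $C,c$ denote positive constants that depend only on the system and on the constants in the hypotheses.

**Definition 2.** *Strong spatial mixing holds on rectangles* if
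$$\|\pi_R^\xi-\pi_R^{\xi'}\|_A\le Ce^{-c\,\mathrm{dist}(v,A)}$$
for every rectangle $R$, every $A\subseteq R$, and all $\xi,\xi'$ that differ at a single site $v$.

**Lemma 1.** *Suppose that $\xi$ and $\xi'$ differ at $k$ sites of $\partial D$.*

*(i) The measures $\pi_D^\xi$ and $\pi_D^{\xi'}$ can be coupled to agree on $D$ with probability at least $e^{-Ck}$.*

*(ii) If an event $E$ depends only on sites at distance more than $r$ from $D^c$, then $\pi_D^\xi(E)\le e^{Ck}\pi_D^{\xi'}(E)$.*

*(iii) If $\xi'$ is obtained from $\xi$ by setting one site $v$ to $0$, then on $D$ the measure $\pi_D^\xi$ has a density $g\le C$ with respect to $\pi_D^{\xi'}$. It depends only on sites within distance $r$ of $v$.*

*Proof.* Let $U$ consist of the sites of $D$ within distance $r$ of a disagreement in $\partial D$. Under either measure, and given all other spins, $U$ is entirely $0$ with probability at least $e^{-Ck}$. Conditioned on this event, the two measures coincide on $D$. This gives (i) and (ii).

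For (iii), the ratio of the two unnormalized weights depends only on $U$. It is bounded above, and it is bounded below when $U$ is entirely $0$. $\square$

We build couplings by *resampling* sets. To resample $D$ in a pair $(\sigma,\sigma')$, we redraw the spins on $D$ from a coupling of $\pi_D^\sigma$ and $\pi_D^{\sigma'}$. If $\sigma=\sigma'$ on $\partial D$, we always use the identity coupling. To *aim at $A$* is to use a coupling that maximizes the probability of agreement on $A$.

The sets will always be chosen independently of the spins. Resampling therefore preserves the law of each configuration, provided that law is Gibbs in $D$.

The mixing time $\tau(\varepsilon)$ is the first time at which the chain is within total variation distance $\varepsilon$ of stationarity from every start. When $\varepsilon$ is not specified, it is $1/4$. We use two standard results.

**Theorem 3** (see [10, Chapter 7]). *Let $P$ have stationary distribution $\pi$, and let $0<\pi(S)\le1/2$. Then*
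$$\tau(1/4)\ge \frac{\pi(S)}{4\sum_{x\in S,\,y\notin S}\pi(x)P(x,y)}.$$

For $f\ge 0$, let $\mathrm{Ent}\,f=\pi(f\log f)-\pi(f)\log\pi(f)$. Let $\mathrm{Ent}_Uf$ be the same quantity conditioned on the spins off $U$.

**Theorem 4** (Cesi [5]; see also [4]). *Let $\pi$ be a distribution on the spins of a finite set $R=U\cup V$. Suppose that conditioning on the spins of $R\setminus U$ multiplies the probability of each pattern on $R\setminus V$ by a factor in $[1-\varepsilon,1+\varepsilon]$. If $\varepsilon$ is below an absolute constant, then*
$$\mathrm{Ent}\,f\le(1+O(\varepsilon))\,\pi[\mathrm{Ent}_Uf+\mathrm{Ent}_Vf].$$

## 3 Nearly Typical Boundary Conditions

In this section $\mu$ is a translation-invariant Gibbs measure with exponential decay. It need not be the only one.

The first lemma converts Hamming distance on a contour into total variation distance inside it. Trading a small Hamming distance against an exponentially small probability is an idea familiar from the blowing-up property [13].

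**Lemma 2.** *Let $\nu$ be Gibbs in $D$, let $A\subseteq D$, and put $h=\mathrm{dist}(A,D^c)$. Then*
$$\|\nu-\mu\|_A\le \frac{C}{h}\Big(W_{\partial D}(\nu,\mu)+\log(2|D|)\Big).$$

*Proof.* We may assume that $h$ exceeds a large multiple of $\log(2|D|)$, since otherwise the bound is trivial. Let $A'$ be the set of sites within distance $h/2$ of $A$. Then $\partial A'$ is at distance more than $r$ from $D^c$.

Fix an event $F$ on $A$ and put $g(\sigma)=\pi_{A'}^\sigma(F)-\mu(F)$. This is a function of the spins on $\partial A'$, so
$$\mu(|g|)=\mathrm{Cov}_\mu(1_F,\operatorname{sign}g)\le C_0|D|^{2a}e^{-mh/2}\le e^{-mh/3}.$$
Hence the event $E=\{|g|>1/h\}$ has $\mu(E)\le he^{-mh/3}$.

Couple $\nu$ and $\mu$ optimally on $\partial D$. For every $k>0$, Markov's inequality and Lemma 1(ii) give
$$\nu(E)\le W_{\partial D}(\nu,\mu)/k+e^{Ck}\mu(E).$$
Take $k=mh/(6C)$. The lemma follows from $|\nu(F)-\mu(F)|=|\nu(g)|\le 1/h+\nu(E)$. $\square$

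We measure how atypical the boundary of an $L\times L$ square is by the local function
$$\varphi_L(\sigma)=L^{-2}\,W_{\Lambda_L}(\pi_{\Lambda_L}^\sigma,\mu)\in[0,1].$$
The next lemma is a form of the property called Følner independence in [6].

**Lemma 3.** *For every $\delta>0$ there are arbitrarily large $L$ with $\mu(\varphi_L)\le\delta$.*

*Proof.* Fix an odd $K$ with $m(K-1)/2>4r\log q$. Divide a square $S$ of side $K\ell$ into $K^2$ equal squares, and call the central one its core.

Both $\pi_S^\xi$ and $\mu$ are Gibbs in $S$. Their distance on the core therefore equals their distance on its outer layer of width $r$, which has at most $4r\ell$ sites. Apply Definition 1 to each pattern on this layer, as in the last proof. This gives
$$\beta(\ell):=\int\|\pi_S^\xi-\mu\|_{\rm core}\,d\mu(\xi)\le q^{4r\ell}\cdot C\ell^{2a}e^{-m(K-1)\ell/2},$$
which tends to $0$ as $\ell\to\infty$.

Let $L=K^k\ell_0$, and start with independent samples $\sigma,\sigma'$ from $\mu$. Resample $\Lambda_L$, aiming at its core. Do the same in each of its other $K^2-1$ subsquares, and continue for $k$ generations. No core is touched after its own step, and the cores cover all but a fraction $(1-K^{-2})^k$ of $\Lambda_L$.

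Each configuration has law $\mu$ at all times, so a core of side $\ell$ fails to match with probability at most $2\beta(\ell)$. Moreover, given the spins $\xi$ of $\sigma$ off $\Lambda_L$, the two laws remain $\pi_{\Lambda_L}^\xi$ and $\mu$. Thus
$$\mu(\varphi_L)\le(1-K^{-2})^k+2\sup_{\ell\ge\ell_0}\beta(\ell),$$
which is small when $k$ and $\ell_0$ are large. $\square$

For a translate $Q$ of $\Lambda_L$, let $\varphi_Q$ be the corresponding translate of $\varphi_L$.

**Lemma 4.** *Let $Q_1,\dots,Q_k$ be disjoint translates of $\Lambda_L$, and let $\nu$ be Gibbs in each of them. Then*
$$W_{\bigcup_i Q_i}(\nu,\mu)\le L^2\sum_i\big(\nu(\varphi_{Q_i})+\mu(\varphi_L)\big).$$

*Proof.* Draw $\sigma$ from $\nu$ and redraw the squares in turn. At step $i$, couple the new spins optimally with a sample $\zeta_i$ from the marginal of $\mu$ on $Q_i$. The expected number of disagreements is $L^2\nu(\varphi_{Q_i})$.

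The conditional law of $\zeta_i$ does not depend on the past, so the $\zeta_i$ are independent. This bounds the distance from $\nu$ to the product of the marginals of $\mu$. The same bound applies with $\mu$ in place of $\nu$, and we add the two. $\square$

## 4 One Phase: Rapid Mixing

In Lemmas 5 to 8 we assume (a), and $\mu$ is the translation-invariant Gibbs measure. Its uniqueness is used only in the next proof.

**Lemma 5.** *Fix $\varepsilon>0$ and let $A_n=\{x:\mathrm{dist}(x,\Lambda_n^c)\ge\varepsilon n\}$. Then $\sup_\xi\|\pi_{\Lambda_n}^\xi-\mu\|_{A_n}\to0$.*

*Proof.* Let $\nu_n=\pi_{\Lambda_n}^{\xi_n}$ for an arbitrary sequence $\xi_n$. View $\nu_n$ from a uniformly random site of $\Lambda_n$. Every limit point of the resulting measures is a translation-invariant Gibbs measure, so they converge to $\mu$.

Take $\delta$ and $L$ as in Lemma 3. Apply Lemma 4 to the cells of a grid of mesh $L$ that lie in $\Lambda_n$, and average over the $L^2$ grids. Only $O(Ln)$ sites are uncovered, so
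$$W_{\Lambda_n}(\nu_n,\mu)\le(2\delta+o(1))n^2.$$
Since $\delta$ is arbitrary, this distance is $o(n^2)$.

The squares $D_j=\{x:\mathrm{dist}(x,\Lambda_n^c)>jr\}$, for $1\le j\le\varepsilon n/(2r)$, have disjoint boundaries inside $\Lambda_n$. One of them therefore has $W_{\partial D_j}(\nu_n,\mu)=o(n)$. Apply Lemma 2 to it, with $h\ge\varepsilon n/2$. $\square$

Using this at many scales gives a single coupling that is good at every site far from the boundary.

**Lemma 6.** *For every finite $D$ and all $\xi,\xi'$, there is a coupling of $\pi_D^\xi$ and $\pi_D^{\xi'}$ such that, for all $x$,*
$$\Pr(\sigma_x\ne\sigma'_x)\le C\,(1+\mathrm{dist}(x,D^c))^{-0.99}.$$

*Proof.* Choose an integer $K$ with $45/K\le K^{-0.99}$. In a square of side $\ell$, call a site deep if its distance from the complement is at least $\ell/K$. By Lemma 5, there is $\ell_0>r$ such that, for $\ell\ge\ell_0$, aiming at the deep sites fails with probability at most $1/K$ under any two boundary conditions.

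Put $\ell_j=K^j\ell_0$. Start from any coupling and run stages $j=J,J-1,\dots,0$, where $\ell_J$ exceeds the diameter of $D$. At stage $j$, choose an independent, uniformly shifted grid of mesh $\ell_j$. Resample each cell contained in $D$, aiming at its deep sites.

We process the cells in four rounds, according to the parities of their two grid coordinates. In one round, a new disagreement can arise only within distance $\ell_j+r$ of an old one. So disagreements travel at most $8\ell_j$ during stage $j$.

Let $G_j$ be the event that, after stage $j$, the configurations agree within distance $10\ell_j/K$ of $x$. By the last observation, $G_{j+1}$ implies $G_j$.

Suppose $\ell_j\le\mathrm{dist}(x,D^c)$, so that the cell of $x$ lies in $D$. With probability at least $1-44/K$, all sites within distance $10\ell_j/K$ of $x$ are deep in that cell. Hence $G_j$ fails with probability at most $45/K$, whatever happened in earlier stages. There are at least $\log_K(\mathrm{dist}(x,D^c)/\ell_0)$ such stages, and a final disagreement at $x$ requires failure in all of them. $\square$

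The measure $\mu$ is a mixture of the measures $\pi_D^{\xi'}$. Lemmas 2 and 6 therefore give, for $A\subseteq D'\subseteq D$ and all $\xi,\xi'$,
$$\|\pi_D^\xi-\pi_D^{\xi'}\|_A\le\frac{C}{\mathrm{dist}(A,(D')^c)}\Big(\log(2|D'|)+\sum_{x\in\partial D'}(1+\mathrm{dist}(x,D^c))^{-0.99}\Big).\tag{1}$$

This estimate always leaves a margin near $\partial D$. The main step is to close that margin.

**Lemma 7.** *Let $R$ be a rectangle with at most $H$ columns and at least $H^{5/4}$ rows. Suppose that $\xi$ and $\xi'$ agree at the sites of $\partial R$ that lie in these rows. Then the total variation distance between $\pi_R^\xi$ and $\pi_R^{\xi'}$ on the middle third of the rows tends to $0$ as $H\to\infty$, uniformly in $R,\xi,\xi'$. The same holds with rows and columns exchanged.*

*Proof.* A *bar* $J$ of length $t$ is a rectangle with $t$ columns and $r$ rows. Let $S(J)$ be the rectangle formed by adding $t$ rows above $J$ and $t$ rows below it. Number its columns $1,\dots,t$, and put $u(x)=\min(x_1,t+1-x_1)$. The *center* of $J$ is $\{x\in J:u(x)>t^{1/4}\}$.

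Apply (1) with $D=S(J)$, with $A$ the center of $J$, and with the diamond
$$D'=\{x\in S(J):\mathrm{dist}(x,J)\le u(x)/2\}.$$
Each column contains $O(1)$ sites of $\partial D'$. For large $t$, those in $S(J)$ are at distance $u(x)$ from $S(J)^c$. So the sum in (1) is $O(t^{0.01})$. Also $\mathrm{dist}(A,(D')^c)\ge t^{1/4}/3$. For large $t$, resampling $S(J)$ and aiming at the center therefore fails with probability at most $t^{-1/5}$.

We *process* a bar $J$ of length $t\le H$ recursively.

- If $t>(\log H)^5$, resample $S(J)$, aiming at the center. Then process the two remaining end bars, which have length $\lfloor t^{1/4}\rfloor$.
- Otherwise, resample $S(J)$ with the coupling of Lemma 6, and stop.

Each step changes only the columns of its own bar, so it does not disturb the parts of $J$ that are already finished.

The recursion has depth at most $\lceil\log_4\log H\rceil$, so there are at most $2\sqrt{\log H}$ steps of each kind. A step of the first kind fails with probability at most $1/\log H$. A step of the second kind leaves $O((\log H)^{0.05})$ disagreements on its bar in expectation. Hence, with probability $1-o(1)$, processing leaves at most $(\log H)^{0.6}$ disagreements on $J$. This holds from any initial pair of configurations.

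Now make attempts $i=1,\dots,\lfloor H^{1/4}/20\rfloor$. In attempt $i$, process the two bars that cross $R$ at distance $4iH$ from its ends. Then resample the rectangle $R_i$ between them, aiming at all of it. The disagreements on $\partial R_i$ lie in these two bars. By Lemma 1(i), the attempt produces agreement on $R_i$ with conditional probability at least
$$\tfrac12\exp\big(-C(\log H)^{0.6}\big)\ge H^{-1/8}.$$

After a successful attempt, all sets resampled later have matching boundary conditions, so the agreement persists. Every $R_i$ contains the middle third of $R$, and all attempts fail with probability at most $\exp(-cH^{1/8})$. $\square$

We can now confine the effect of one boundary spin. As in [12], we treat the layer along the boundary as a one-dimensional system.

**Lemma 8.** *There is $M$ such that $W_B(\pi_B^\xi,\pi_B^{\xi'})\le M$ for every rectangle $B$ and all $\xi,\xi'$ that differ at one site $v\in\partial B$.*

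*Proof.* Take $v$ as the origin. Call a power $s$ of $4$ *good* if each of the four lines bounding $B$ is at distance at most $s/10$ or at least $4s$ from $v$. All but at most $12$ powers of $4$ are good. For a large good $s$, put $h=\lfloor s^{2/3}\rfloor$ and
$$D=B\cap\{s<|x|\le3s\},\qquad \Gamma=B\cap\{2s<|x|\le2s+r\}.$$
The *stage at scale $s$* consists of three steps.

First, resample $D$, aiming at $A=\{x:\mathrm{dist}(x,D^c)>h\}$. Use (1) with $D'=\{x:\mathrm{dist}(x,D^c)>h/2\}$. This set is a rectangle with a square removed, so $|\partial D'|=O(s)$. The step fails with probability $O(sh^{-1.99})=o(1)$.

Second, consider a site of $\Gamma\setminus A$. It is within distance $h$ of $B^c$ across some side of $B$. As $s$ is good, the line of that side passes within $s/10$ of $v$. Suppose that the side is horizontal; the other case is symmetric. Then the site lies in the middle third of a corridor
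$$\{x\in B:\ 3s/2\le \pm x_1\le5s/2,\ \ x\text{ lies in the }h\text{ rows along that side}\}.$$
This corridor has full length, again because $s$ is good. If $B$ has at most $3h$ rows, we use all of its rows in the corridor instead.

We obtain at most eight disjoint corridors, each meeting $\Gamma$ only in its middle third. The boundary sites along their long sides lie in $A$ or in $B^c\setminus\{v\}$. Resample each corridor, aiming at its middle third. If the first step succeeded, Lemma 7 applies with $H=3h$. So with probability $1-o(1)$, the configurations now agree on $\Gamma$.

Third, resample $B\cap\{|x|>2s+r\}$. If the configurations agreed on $\Gamma$, they now agree at all sites with $|x|>2s$, and we call the stage a success.

Fix $s_0$ such that a stage with $s\ge s_0$ fails with probability at most $1/100$, from any initial pair. Run the stages at the good scales $s_1<s_2<\cdots$ above $s_0$. After a success, all sets resampled later have matching boundary conditions, so no disagreement is added. Since $s_k\le C4^k$, the expected final number of disagreements is at most
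$$\sum_{k\ge1}100^{-(k-1)}(4s_k+1)^2\le M.\qquad\square$$

The rest of the proof follows known lines. We include it because hard constraints are allowed. Lemma 8 implies the following finite-size condition, of the type introduced in [7].

> **(F)** For some $L\ge r$, we have $W_B(\pi_B^\xi,\pi_B^{\xi'})<L/(240r)$ whenever $B$ is a rectangle with sides at most $L$ and $\xi,\xi'$ differ at one site.

A *band* is a set of at most $3n/4$ consecutive rows of the $n\times n$ torus.

**Lemma 9.** *Condition (F) implies strong spatial mixing on rectangles, and also on bands when $n$ is large.*

*Proof.* Let $R$ be such a region, and let $\xi,\xi'$ differ at $v$. By the triangle inequality we may assume $\xi'_v=0$.

Charge $w(x)=e^{|x-v|/L}$ for changing the spin at $x$ to or from $0$. Let $\rho$ denote the resulting path metric, and also the transport distance that it defines. Since $0$ is safe, shortest paths can be taken through feasible configurations. A disagreement at $x$ costs between $w(x)$ and $2w(x)$.

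Consider the block dynamics that picks one of the $N$ squares of side $L$ meeting $R$ and redraws its intersection with $R$. Take two configurations joined by one such change at $x$. The disagreement is erased by $L^2$ of the blocks, and it lies on the boundary of at most $8rL$ others. By (F), the sum of the expected costs created by the latter blocks is at most
$$8rL\cdot 2e^2w(x)\cdot\frac{L}{240r}\le\frac{L^2}{2}w(x).$$
Path coupling [3] shows that one step contracts $\rho$ by the factor $1-\kappa$, where $\kappa=L^2/(2N)$.

The same count applies at $v$. From a common state, one step with boundary condition $\xi$ and one step with $\xi'$ are within distance $\kappa$. Stationarity now gives
$$\rho(\pi_R^\xi,\pi_R^{\xi'})\le\kappa+(1-\kappa)\rho(\pi_R^\xi,\pi_R^{\xi'}).$$
So this distance is at most $1$, and $\|\pi_R^\xi-\pi_R^{\xi'}\|_A\le e^{-\mathrm{dist}(v,A)/L}$. $\square$

**Lemma 10.** *Under (b), there is $\alpha$ such that*
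$$\mathrm{Ent}\,f\le\alpha\sum_{x\in R}\pi[\mathrm{Ent}_{\{x\}}f]\tag{2}$$
*for $\pi=\pi_R^\xi$, for all rectangles $R$, all $\xi$ and all $f\ge0$. Under (F), the same holds on large tori.*

*Proof.* We use the recursion of [5]. Let the longer side of $R$ have large length $t$. Write $R=U\cup V$, where $U$ and $V$ are rectangles that overlap in a slab of thickness $\lceil\sqrt t\,\rceil$ in the middle third of that side.

Consider changing one spin of $\partial U\cap R$ from $0$ to another value. By Lemma 1(iii), this multiplies the probability of a pattern $\zeta$ on $R\setminus V$ by the conditional mean of a density $g$ given $\zeta$. Any two patterns are joined by $O(t)$ feasible single-site changes on the boundary of $U\cap V$. By (b), applied to $U\cap V$, the conditional mean varies with $\zeta$ by at most $Cte^{-c\sqrt t}$. Its average is $1$.

Any two conditionings on $R\setminus U$ are likewise joined by $O(t)$ changes on $\partial U$. So Theorem 4 applies with $\varepsilon=Ct^2e^{-c\sqrt t}$.

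Let $\alpha(R)$ be the best constant in (2) over all boundary conditions. There are at least $\sqrt t/4$ choices of $(U,V)$ with disjoint overlaps. Averaging over them gives
$$\alpha(R)\le(1+C/\sqrt t)\max_{(U,V)}\max\{\alpha(U),\alpha(V)\}.$$
The longer side shrinks by a constant factor every two steps, so the product of these factors is bounded. For rectangles of bounded size, $\alpha$ is bounded because Glauber dynamics is irreducible.

Finally, cover a torus by two bands whose intersection consists of two bands of width about $n/6$. Cover each band by two rectangles in the same way. Lemma 9 verifies the hypothesis of Theorem 4 as above, and each of these two steps loses only a constant factor. $\square$

*Proof of Theorem 1.* Lemmas 8 and 9 give (a) $\Rightarrow$ (F) $\Rightarrow$ (b). By (2), a step of Glauber dynamics multiplies the relative entropy by at most $1-1/(\alpha|R|)$. The initial relative entropy is $O(|R|)$, so Pinsker's inequality gives (b) $\Rightarrow$ (c). The bound on the torus follows in the same way from (F).

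Assume (c). The following argument is standard [8, 16]. Letting $\varepsilon\to0$ shows that the continuous-time dynamics $P_t$, with rate one at each site, has spectral gap at least $1/C$ on every square.

Let $f,g$ be as in Definition 1, supported in the square at distance $d$ from each other. Take $t=c'd$ with $c'$ small. Except with probability $C(|A|+|B|)e^{-cd}$, no chain of updates carries information to $A$ or $B$ from distance $d/3$ by time $t$. So $P_t(fg)$ differs from $P_tf\cdot P_tg$ by at most a constant times this probability. The spectral gap gives $|\mathrm{Cov}(P_tf,P_tg)|\le e^{-2t/C}$. Hence, on all squares and under all boundary conditions,
$$|\mathrm{Cov}(f,g)|\le C(|A|+|B|)e^{-cd}.$$

By Lemma 1(iii), one boundary spin of $\Lambda_n$ therefore changes the mean of a fixed local function at its center by $O(e^{-cn})$. There are only $O(n)$ boundary spins, so the Gibbs measure is unique, and it inherits the covariance bound. This proves (a).

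Finally, (F) consists of finitely many strict inequalities between continuous functions of the positive weights. It is therefore preserved by small changes of these weights. $\square$

## 5 Two Phases: Slow Mixing

Grouping each $p\times p$ block into one spin gives another spin system with a safe spin, and preserves exponential decay. We may therefore assume $p=1$.

Let $\mu$ be a translation-invariant Gibbs measure with exponential decay. We first bound the probability that a spatial average is too large. The exponent $\sqrt\varepsilon\,n$ is the perimeter of a droplet of area $\varepsilon n^2$, up to a constant, although no droplet appears in the proof.

**Lemma 11.** *There is $c_*>0$, depending only on $m$, with the following property. Let $f$ be a local function with values in $[0,1]$, and let $f_n$ be the average of its translates over $\Lambda_n$. For every $\varepsilon\in(0,1)$ and all sufficiently large $n$,*
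$$\mu\big(f_n\ge\mu(f)+\varepsilon\big)\le e^{-c_*\sqrt\varepsilon\,n}.$$

*Proof.* Put $b=m/64$ and $\Psi(n,\theta)=\theta^{-1}\log\mu(e^{\theta f_n})$, which is nondecreasing in $\theta$. We first show that
$$\limsup_{n\to\infty}\Psi(n,bn)\le\mu(f).\tag{3}$$

Divide $\Lambda_{8n}$ into $64$ cells, and sort them by parity into four classes of $16$. For large $n$, the averages over different cells of one class depend on sets at distance at least $n/2$. For $1\le\theta\le bn$, convexity and Definition 1 give
$$\mu(e^{16\theta f_{8n}})\le\mu(e^{\theta f_n})^{16}+Cn^{4a}e^{16\theta-mn/2}.$$
Consequently
$$\Psi(8n,16\theta)\le\Psi(n,\theta)+Cn^{4a}e^{-mn/4}.$$

Iterate this along $n_j=8^jn_0$ and $\theta_j=\min(16^j,bn_j)$. Since $\theta_{j+1}\le16\theta_j$, we obtain
$$\Psi(n_j,\theta_j)\le\Psi(n_0,1)+o(1)=\mu(f)+o(1)$$
as $n_0\to\infty$, uniformly in $j$. The last equality holds because the variance of $f_{n_0}$ tends to $0$. For large $j$ we have $\theta_j=bn_j$.

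Now fix a large $N$. Every large $n$ lies below some $8^jn_0$, with $N\le n_0\le8N$, by a factor of at most $1+O(1/N)$. The two averages then differ by $O(1/N)$. This proves (3).

Next, let $K=2\lceil\varepsilon^{-1/2}\rceil$. Divide $\Lambda_n$, apart from $O(Kn)$ sites, into $K^2$ cells of side $\ell=\lfloor n/K\rfloor$. If $f_n\ge\mu(f)+\varepsilon$, then the average over one of the four parity classes is at least $\mu(f)+\varepsilon/2$. If the $K^2/4$ cell averages in that class were independent, (3) would bound the probability of this by
$$\exp\Big(-\frac{K^2}{4}\,b\ell\,\Big(\frac\varepsilon2-o(1)\Big)\Big)=\exp\Big(-\Big(\frac{bK\varepsilon}{8}-o(1)\Big)n\Big).$$

Each cell average takes polynomially many values, and $K$ is fixed. By Definition 1, their joint law is within total variation distance $n^{O(1)}e^{-m\ell/2}$ of the product law. Both exponents are at least $\sqrt\varepsilon\,n$ times a constant that depends only on $m$. $\square$

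We now show that each phase forms a trap on the torus. Let $\pi$ be the Gibbs distribution on the $n\times n$ torus.

**Lemma 12.** *Let $\varepsilon>0$ be sufficiently small, and let $L$ be sufficiently large in terms of $\varepsilon$. Let $f$ be a local function with $\varphi_L\le f\le1$ and $\mu(f)\le\varepsilon/200$, and let $F$ be the average of its translates over the torus. Then there is $c'>0$ such that, for large $n$,*
$$\pi(F<\varepsilon)>0\qquad\text{and}\qquad\pi(\varepsilon\le F\le1.1\varepsilon)\le e^{-c'n}\,\pi(F<\varepsilon).$$

*Proof.* For the first claim, sample $\Lambda_n$ from $\mu$, set its outer layer of width $r$ to $0$, and wrap it onto the torus. The result is feasible, and the mean of $F$ is $\mu(f)+O(1/n)$.

For the second, take a square $S$ of side $\lfloor n/2\rfloor$ in the torus. We identify a neighborhood of $S$ with a subset of $\mathbb{Z}^2$. Call the outer layer of $S$ of width $L$ its *frame*, and call the rest its *hole*. Place at most $2n/L$ cells of side $L$ in the frame, at mutual distance more than $r$, so that they cover all but $O(rn+L^2)$ of its sites. Define three quantities:

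- $X$ is $n^{-2}$ times the sum of the translates of $f$ supported in the hole.
- $X'$ is $n^{-2}$ times the sum of the translates of $f$ supported outside $S$.
- $Y$ is the average of $\varphi_Q$ over the cells $Q$.

Then $X+X'\le F\le X+X'+O(1/n)$.

Fix a configuration with $\varepsilon\le F\le1.1\varepsilon$, and translate $S$ and its cells uniformly at random. The mean of $X$ is $(1/4-o(1))F$, and $X\le F$. So $X\ge F/8$ with probability at least $1/7-o(1)$. The mean of $Y$ is at most $F$, so $Y>8F$ with probability at most $1/8$. For some position of $S$, the configuration therefore belongs to
$$E=\{X\ge\varepsilon/8,\ \ X'\le0.97\varepsilon,\ \ Y\le9\varepsilon\}.$$
There are only $n^2$ positions, so it suffices to bound $\pi(E)$ for one of them. We may assume $\pi(E)>0$.

The event $E$ does not depend on the spins in the cells. Hence $\nu=\pi(\,\cdot\mid E)$ is Gibbs in each cell. Lemma 4 gives
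$$W_{\rm frame}(\nu,\mu)\le 2nL\cdot10\varepsilon+O(rn+L^2)\le21\varepsilon nL.$$
The squares $\{x:\mathrm{dist}(x,S^c)>jr\}$, for $1\le j\le L/(2r)$, have disjoint boundaries inside the frame. One of them, say $D$, thus satisfies
$$W_{\partial D}(\nu,\mu)\le C\varepsilon n,$$
where $C$ does not depend on $\varepsilon$, $L$ or $f$.

Let $G=\{X>\varepsilon/100\}$. By Lemma 11, $\mu(G)\le e^{-c\sqrt\varepsilon\,n}$, where $c$ also does not depend on $\varepsilon$, $L$ or $f$.

Couple $\sigma\sim\nu$ and $\sigma'\sim\mu$ optimally on $\partial D$. By Markov's inequality, with probability at least $1/2$ they differ there at no more than $4C\varepsilon n$ sites and also $\pi_D^{\sigma'}(G)\le4\mu(G)$. By Lemma 1(ii), the event
$$T=\{\sigma:\pi_D^\sigma(G)\le\eta\},\qquad \eta=4\exp\big((C'\varepsilon-c\sqrt\varepsilon)\,n\big),$$
therefore has $\nu(T)\ge1/2$. If $\varepsilon$ is small enough, then $\eta$ is exponentially small in $n$.

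Both $T$ and $X'$ are determined by the spins off $D$. Conditioning on those spins, we obtain
$$\begin{aligned}
\pi(E)&\le2\pi(E\cap T)\\
&\le2\pi(G\cap T\cap\{X'\le0.97\varepsilon\})\\
&\le\frac{2\eta}{1-\eta}\,\pi(G^c\cap\{X'\le0.97\varepsilon\}).
\end{aligned}$$
On the last event, $F\le0.98\varepsilon+O(1/n)<\varepsilon$. $\square$

*Proof of Theorem 2.* Let $\mu_1,\mu_2$ be the two measures, and fix $\varepsilon<1/2$ small enough for both in Lemma 12.

Some local function has different means under $\mu_1$ and $\mu_2$, and its spatial averages concentrate under both. So there are local indicator functions with $\chi_1+\chi_2=1$ and $\mu_i(\chi_i)\le\varepsilon/400$.

Apply Lemma 3 to $\mu_i$ with $\delta=\varepsilon/400$ and $L$ large. Let $f^{(i)}$ be the maximum of $\chi_i$ and the resulting function $\varphi_L$, and let $F_i$ be its average over the torus. Since $F_1+F_2\ge1$, the sets $S_i=\{F_i<\varepsilon\}$ are disjoint. By Lemma 12 both have positive probability, so one of them satisfies $0<\pi(S_i)\le1/2$.

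If $c$ is small, changing $cn^2$ spins changes $F_i$ by at most $\varepsilon/10$. Every move out of $S_i$ then lands in $\{\varepsilon\le F_i\le1.1\varepsilon\}$. By stationarity and Lemma 12,
$$\sum_{x\in S_i,\,y\notin S_i}\pi(x)P(x,y)\le\pi(\varepsilon\le F_i\le1.1\varepsilon)\le e^{-c'n}\pi(S_i).$$
Theorem 3 completes the proof. $\square$

## 6 Conclusions

For two-dimensional spin systems with a safe spin, optimal mixing on rectangles has exactly two obstructions: several translation-invariant Gibbs measures, or a failure of exponential decay. For the two models of [9], the parameters with optimal mixing therefore form an open set, and one of these obstructions occurs at each of its positive boundary points. Wherever two periodic phases with exponential decay coexist, slow mixing on compatible tori follows without any contour construction.

These results reduce the mixing problem to an equilibrium problem. They do not locate the transitions of a particular model or show that it has only one, and they give no upper bound on the mixing time at a critical point.

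Two questions remain. Can Definition 1 be replaced by decay of two-point functions, perhaps for reflection-positive systems? Does uniqueness alone, with no rate of decay, force mixing in time $e^{o(n)}$?
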